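# Shallow-to-Deep Training Reaches Global Minima in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A residual network is a time discretization of a controlled differential equation, and it can be trained from shallow to deep by refining that discretization. Experiments suggest that this finds better minima than training the deep network directly. We prove that refinement, combined with noisy updates, is a global optimization method. A run that doubles the depth from 1 to $L$ ends within $O(1/L)$ of the global optimum of the continuous-depth problem with probability at least $cL^{-\alpha}$. Restarts therefore give accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$. The result holds for every smooth problem with an entropic penalty of any strength $\lambda>0$, and without that penalty under a growth condition on the Hamiltonian. It needs neither convexity nor large width. We prove it for the Method of Successive Approximations and, in the entropic case, for stochastic gradient descent. For the former, the exponent has the optimal order $1/\lambda$. In contrast, every layerwise method working at a fixed depth from an independent initialization can need time $\exp(c/\sqrt\varepsilon)$.

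## 1 Introduction

### 1.1 Context

Training a residual network is a discrete version of an optimal control problem, in which the weights are the controls and the layers are the time steps [11, 12, 14, 24]. This suggests starting with a few layers and refining the time grid during training [6].

Aghili and Mula [1] analyzed this strategy for the Method of Successive Approximations (MSA), an iteration based on Pontryagin's Maximum Principle (PMP). Their goal was to reach the global minimum of the continuous problem. Their experiments contain an unexplained observation: refinement hardly changed the average run, but it increased the variance between runs and the chance of finding a good minimum.

Two questions remain open.

- **Can refinement reach the global minimum?** The convergence theorem of [1, Section 6] states that the iterates form a minimizing sequence. Its proof only addresses the decrease of the cost and of the increments, and the stronger conclusion can fail (Remark 10).
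- **Is refinement better than training the deep network directly?**

We show that both answers are positive once the updates contain some noise.

### 1.2 Contribution of the present work

1. **Global optimization in polynomial time.** We study MSA with a randomized maximization step and with a depth that doubles at each iteration. A run costs $O(L)$ layer operations and is $O(1/L)$-optimal with probability at least $cL^{-\alpha}$.
   - For the problem of [1], this holds if the Hamiltonian has quadratic growth along one minimizer. The exponent is proportional to the number of parameters of a single layer (Theorem 4).
   - With an entropic penalty of strength $\lambda$, smoothness is the only assumption, and $\alpha=O(1/\lambda)$ (Theorem 6).
   - In both cases, the state dimension and the data enter the exponent only through the constants in the assumptions.

2. **Gradient descent.** Noisy stochastic gradient descent with duplication of layers has the same property, for the population risk with an entropic penalty (Theorem 8).

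3. **Lower bounds.**
   - There is a problem on which every layerwise method at a fixed depth needs $\exp(c/\sqrt\varepsilon)$ iterations (Theorem 9).
   - No black-box algorithm improves on the order $1/\lambda$ of the exponent (Theorem 11).

The mechanism is as follows. Layers interact only through the state and the co-state. If these were frozen at their optimal values, training would split into one-layer problems. Layers sampled from an optimal control reproduce the optimal state and co-state up to $O(L^{-1/2})$. The true and the frozen updates then differ by a relative entropy $O(1/L)$ per layer, hence $O(1)$ in total.

A shallow-to-deep run pays this bounded price at each of its $\log_2L$ levels, which gives a polynomial probability. A randomly initialized deep network starts with an error of order one and pays a price of order $L$.

### 1.3 Potential impact, limitations and extensions

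The results offer an explanation of the experiments in [1]. The fluctuations of shallow networks explore the landscape, and refinement reduces them one scale at a time. The results also apply to general optimal control problems, for which dynamic programming has an exponent proportional to the state dimension.

The main limitations are the following.

- A single run may fail. The guarantee concerns the best of polynomially many runs.
- The exponents are worst-case bounds and grow exponentially with the time horizon. For gradient descent, they also grow exponentially with $1/\lambda$.
- Activations must be smooth.
- Theorem 9 concerns independent initializations of the layers. It does not cover initializations that are correlated across depth.

### 1.4 Outline of the paper

Section 2 gives the setting and related works, and Section 3 recalls the PMP. The algorithm is defined in Section 4 and analyzed in Section 5. Section 6 treats gradient descent and Section 7 proves the lower bounds. Two technical proofs are deferred to the appendices.

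## 2 Optimal control setting

### 2.1 The learning problems

Let $\mu$ be a probability distribution of pairs $(x,y)$ with $x\in\mathbb R^n$. It may be an empirical measure or the population distribution. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(\mu)$. After rescaling, the time interval is $[0,1]$.

Let $\Theta\subseteq\mathbb R^m$ be closed. A *relaxed control* is a measurable family $\nu=(\nu_t)$ of probability measures on $\Theta$. Ordinary controls $\theta=(\theta_t)$ correspond to Dirac masses. With the shorthand $f(u,\rho)=\int f(u,\vartheta)\,\rho(d\vartheta)$, the state and the risk are
$$
\dot u(t)=f(u(t),\nu_t),\quad u(0)=x,\qquad \mathcal E(\nu)=\mathbb E_\mu\,\Phi(u(1),y).
$$

Let $R:\Theta\to\mathbb R$ be continuous with compact sublevel sets. The problem of [1] is
$$
J^*=\inf_\theta J(\theta),\qquad J(\theta)=\mathcal E(\theta)+\int_0^1R(\theta_t)\,dt. \tag{P}
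$$

Let $\gamma_0$ be a probability measure on $\Theta$ and let $0<\lambda\le1$. The entropic problem, studied in [9, 19], is
$$
J_\lambda^*=\inf_\nu J_\lambda(\nu),\qquad J_\lambda(\nu)=\mathcal E(\nu)+\lambda\int_0^1\mathrm{KL}(\nu_t\,|\,\gamma_0)\,dt. \tag{P$_\lambda$}
$$
Both problems are nonconvex in general.

### 2.2 Assumptions

Derivatives are measured in operator norm. We always assume:

- **(A1)** $\Phi(x,y)$ is $\mu$-integrable, and $\Phi(\cdot,y)$ is $C^2$ with first and second derivatives bounded by $K$.
- **(A2)** $f$ is continuous and $C^2$ in $u$. The map $f$ and its first two derivatives in $u$ are bounded by $K$.

Some results use one of the following in addition:

- **(A3)** $f$ is defined and $C^3$ on $\mathbb R^n\times\mathbb R^m$, with all derivatives of order $0$ to $3$ bounded by $K$.
- **(A4)** $f$ and $\Phi$ are $C^4$ in $u$, with third and fourth derivatives bounded by $K'$.

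For example, take $f=\tanh(Au+b)$ with smoothly clipped weights, the squared loss and bounded data. All four assumptions hold after a modification outside a bounded set that the trajectories never leave.

Unless stated otherwise, $C$ denotes a constant that depends only on $K$.

### 2.3 Related works

Depth adaptation based on a posteriori error indicators is developed in [16, 22]. It controls the discretization error and does not address global optimality.

For (P$_\lambda$), gradient methods converge when the regularization is strong enough [19], and locally near the minimizer for generic data [9]. Other results for continuous-depth networks need a small initial risk [3], or characterize the limit under universality and support assumptions [10, 25]. Layerwise training is known to learn certain hierarchical targets [8, 27]. With independent initialization, training dynamics become deterministic in the large-scale limit [5, 7]. Theorem 9 exploits this law of large numbers. We know of no earlier polynomial bound for the global solution of general problems (P$_\lambda$) with small $\lambda$.

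Our proofs borrow several ideas.

- Comparing interacting and independent particles in relative entropy is a standard route to propagation of chaos [4, 23].
- A nonlinear urn converges to each stable equilibrium with positive probability [15]. This is a qualitative ancestor of our results, which need no stability and are uniform over the problem class.
- The variance computation on a tree in Section 6 goes back to Kesten and Stigum [20].
- Mean-field models with few nonconvex directions are known to be tractable, by other algorithms, in the case of Ising models [21].
- Theorem 11 uses the hidden-bump argument of Nemirovski and Yudin [26].

## 3 Pontryagin's Maximum Principle and Method of Successive Approximations

### 3.1 The maximum principle

The co-state and the Hamiltonian of a relaxed control $\nu$ are
$$
\dot p=-\nabla_uf(u,\nu_t)^\top p,\qquad p(1)=-\nabla_u\Phi(u(1),y),\qquad H^\nu_t(\vartheta)=\mathbb E_\mu\big[p(t)\cdot f(u(t),\vartheta)\big].
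$$
We keep $R$ out of the Hamiltonian.

Grönwall's inequality gives $|p|+|\dot p|+|\dot u|\le C$. Hence $H^\nu_t$ is bounded by $C$ and is $C$-Lipschitz in $t$. Under (A3), the same is true of its gradient in $\vartheta$.

For $\nu^s=\nu+s(\nu'-\nu)$, the adjoint formula and Grönwall's inequality give
$$
\frac{d}{ds}\mathcal E(\nu^s)=-\int_0^1\!\!\int H_t^{\nu^s}\,d(\nu'_t-\nu_t)\,dt,\qquad 
\sup_t\|H^{\nu'}_t-H^\nu_t\|_\infty\le C\int_0^1\|\nu'_t-\nu_t\|_{TV}\,dt. \tag{1}
$$

For a bounded function $H$, let $\gamma[H]$ be the probability measure proportional to $e^{H/\lambda}\gamma_0$. With $g=(H'-H)/\lambda$, Hoeffding's lemma gives
$$
\mathrm{KL}\big(\gamma[H]\,|\,\gamma[H']\big)=\log\int e^g\,d\gamma[H]-\int g\,d\gamma[H]\le\frac{\|H-H'\|_\infty^2}{2\lambda^2}. \tag{2}
$$

Quantities associated with a minimizer carry a star. The following form of the PMP is known [9, 19]. We give the short proof under our assumptions.

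**Proposition 1.** *Problem (P$_\lambda$) has a minimizer. Every minimizer satisfies $\nu_t^*=\gamma[H^*_t]$ for almost every $t$.*

*Proof.* The densities of a minimizing sequence with respect to $dt\otimes\gamma_0$ have bounded entropy. A subsequence $\nu^j$ therefore converges weakly in $L^1$ to a relaxed control $\nu$, with state $u$. For each $x$ and $t$, the integral $\int_0^t[f(u(s),\nu^j_s)-f(u(s),\nu_s)]\,ds$ is bounded and tends to zero. By Grönwall's inequality the states converge, and so do the risks. The entropy is weakly lower semicontinuous, so $\nu$ is a minimizer.

Let $\nu^*$ be any minimizer and put $\nu'_t=\gamma[H^*_t]$. Moving from $\nu^*$ towards $\nu'$, we obtain from (1) and the convexity of the entropy
$$
0\le\int_0^1\Big[-\!\int H^*_t\,d(\nu'_t-\nu^*_t)+\lambda \mathrm{KL}(\nu'_t|\gamma_0)-\lambda \mathrm{KL}(\nu^*_t|\gamma_0)\Big]dt=-\lambda\int_0^1\mathrm{KL}(\nu^*_t|\nu'_t)\,dt .
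$$
Hence $\nu^*=\nu'$. ∎

We choose the version with $\nu^*_t=\gamma[H_t^*]$ for all $t$. It satisfies
$$
\Big|\log\frac{d\nu_t^*}{d\gamma_0}\Big|\le\frac C\lambda,\qquad \Big|\log\frac{d\nu_t^*}{d\nu_s^*}\Big|\le\frac{C|t-s|}\lambda. \tag{3}
$$

For (P), the PMP says that $\theta^*_t$ maximizes $H_t^*-R$. We will use a quantitative form of this statement.

- **(H)** Problem (P) has a minimizer $\theta^*$ such that, for some $\kappa>0$, all $t$ and all $\vartheta\in\Theta$,
$$(H^*_t-R)(\theta^*_t)-(H^*_t-R)(\vartheta)\ge\kappa|\vartheta-\theta_t^*|^2 .$$

This condition is of the same kind as the nondegenerate, unique maximizer assumed in [1, Section 7] and [12]. It holds automatically if $\Theta$ is compact and convex, $f$ is affine in $\vartheta$ on $\Theta$, and $R=\kappa|\cdot|^2$. It allows $J$ to have many local minima and degenerate global minima.

### 3.2 Networks and successive approximations

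A *network* of depth $L$ is a list of parameters $\theta=(\theta_0,\dots,\theta_{L-1})$. Put $h=1/L$ and $t_\ell=\ell h$. The forward and backward passes are
$$
\begin{aligned}
u_0&=x, & u_{\ell+1}&=u_\ell+hf(u_\ell,\theta_\ell),\\
p_L&=-\nabla_u\Phi(u_L,y), & p_\ell&=p_{\ell+1}+h\nabla_uf(u_\ell,\theta_\ell)^\top p_{\ell+1}.
\end{aligned}
$$
The risk of the network and the Hamiltonian of layer $\ell$ are
$$
\mathcal E_L(\theta)=\mathbb E_\mu\Phi(u_L,y),\qquad H_\ell(\vartheta)=\mathbb E_\mu\big[p_{\ell+1}\cdot f(u_\ell,\vartheta)\big].
$$
A *relaxed network* is defined in the same way, with probability measures $\rho_\ell$ in place of the $\theta_\ell$. We evaluate $J$ and $J_\lambda$ on networks by regarding them as piecewise constant controls.

One step of MSA computes both passes and then replaces each $\theta_\ell$ by
$$
\hat\theta_\ell\in\operatorname*{arg\,max}_{\vartheta\in\Theta}\,(H_\ell-R)(\vartheta),
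$$
with ties broken in a measurable way.

## 4 R-MSA: Randomized Method of Successive Approximations

**Algorithm 1 (R-MSA).** Start from any one-layer network. Repeat the following steps until the prescribed depth, a power of two, is reached.

1. Compute the Hamiltonians $H_0,\dots,H_{L-1}$ of the current network, of depth $L$.
2. Replace each layer $\ell$ by two layers, numbered $2\ell$ and $2\ell+1$. Draw the $2L$ new parameters independently. The two that replace layer $\ell$ have one of the following laws:
   - the *Gaussian rule*, for (P): $\mathcal N\big(\hat\theta_\ell,\ (2mL)^{-1}I_m\big)$;
   - the *softmax rule*, for (P$_\lambda$): $\gamma[H_\ell]$.

Compute the Hamiltonians of the last network. The Gaussian rule returns $\hat\theta=(\hat\theta_\ell)$. The softmax rule returns the last network and the relaxed network $\hat\nu=(\gamma[H_\ell])$.

The intermediate parameters of the Gaussian rule may leave $\Theta$, which (A3) permits. The returned parameters belong to $\Theta$.

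By a *layer operation* we mean a pass of the data through one layer, or one maximization, draw or integration over $\Theta$. A run up to depth $L$ takes $O(L)$ layer operations. A draw from $\gamma[H_\ell]$ needs no optimization: rejection sampling from $\gamma_0$ produces one with at most $e^{C/\lambda}$ evaluations on average.

## 5 A priori global convergence of R-MSA

### 5.1 Two lemmas

Fix a relaxed control $\nu^*$, with state $u^*$ and co-state $p^*$. Define
$$
\psi_t(\vartheta)=\big(f(u^*(t),\vartheta),\ \nabla_uf(u^*(t),\vartheta)^\top p^*(t)\big)\in L^2(\mu;\mathbb R^{2n}).
$$
This map is bounded by $C$ and is $C$-Lipschitz in $t$. Under (A3), its first two derivatives in $\vartheta$ are bounded by $C$.

For a relaxed network $\rho$ of depth $L$, put
$$
D_\ell=h\sum_{j<\ell}\int\psi_{t_j}\,d\rho_j-\int_0^{t_\ell}\!\!\int\psi_t\,d\nu_t^*\,dt,\qquad 
e_\ell=\|u_\ell-u^*(t_\ell)\|+\|p_\ell-p^*(t_\ell)\|.
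$$
The defect $D_\ell$ is additive over the layers. The next lemma, proved in Appendix A, shows that it controls the errors.

**Lemma 2.** *We have*
$$
e_\ell\le C\Big(h+\|D_\ell\|+\|D_L\|+h\sum_{j\le L}\|D_j\|\Big). \tag{4}
$$
*For $t\in[t_\ell,t_{\ell+1}]$, we have*
$$
\|H_\ell-H^*_t\|_\infty\le C(e_\ell+h). \tag{5}
$$
*Under (A3), the bound (5) also holds for $\|\nabla H_\ell-\nabla H_t^*\|_\infty$.*

For a random network, (4) gives
$$
\max_\ell\mathbb E\,e_\ell^2\le C\big(h^2+\max_\ell\mathbb E\|D_\ell\|^2\big). \tag{6}
$$

The second lemma is a classical change-of-measure inequality.

**Lemma 3.** *If $Q(A)\ge\frac12$, then $P(A)\ge\frac14e^{-2\mathrm{KL}(Q|P)}$.*

*Proof.* Restricting both measures to the partition $\{A,A^c\}$ gives $\mathrm{KL}(Q|P)\ge Q(A)\log\frac1{P(A)}-\log2$. ∎

### 5.2 The original problem

**Theorem 4.** *Assume (A3) and (H). There is a constant $C=C(K,\kappa)$ such that, from any initialization, the Gaussian rule run up to depth $L$ satisfies*
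$$
\mathbb P\Big[J(\hat\theta)-J^*\le \frac CL\Big]\ge\frac14L^{-Cm}.
$$

*Proof.* In this proof, constants may depend on $\kappa$. We use Lemma 2 with $\nu^*_t=\delta_{\theta_t^*}$.

*Stability of the maximizer.* Suppose that $\vartheta$ maximizes $H-R$ on $\Theta$, and put $G=H-H_t^*$. Then (H) gives $\kappa|\vartheta-\theta_t^*|^2\le G(\vartheta)-G(\theta_t^*)$. Hence
$$|\vartheta-\theta_t^*|\le\|\nabla G\|_\infty/\kappa .$$
The choice $H=H_s^*$ shows that $\theta^*$ is $C$-Lipschitz. The choice $H=H_\ell$ gives
$$
|\hat\theta_\ell-\theta_t^*|\le C(e_\ell+h),\qquad t\in[t_\ell,t_{\ell+1}]. \tag{7}
$$

*A reference process.* Let $P$ be the law of the sequence of networks produced by the algorithm. Let $Q$ be the law of a sequence with the same initial network, in which all later layers are independent and, at depth $1/h$,
$$\theta_j\sim\mathcal N\big(\theta^*_{t_j},(h/m)I_m\big).$$
Under $Q$ we have $\mathbb E|\theta_j-\theta^*_{t_j}|^2=h$. The variance of $\psi_{t_j}(\theta_j)$ is thus at most $Ch$. By Taylor's formula, its mean is within $Ch$ of $\psi_{t_j}(\theta_{t_j}^*)$.

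Since $t\mapsto\psi_t(\theta_t^*)$ is $C$-Lipschitz, the mean of $D_\ell$ has norm at most $Ch$. By independence, its variance is at most $Ch^2$. Now (6) gives
$$
\max_\ell \mathbb E_Q\,e_\ell^2\le Ch^2. \tag{8}
$$
This also holds for the initial network, for which $h=1$.

*Relative entropy.* Consider the step from depth $1/h$ to depth $2/h$. Under both laws, the new layers are Gaussian with covariance $\frac{h}{2m}I_m$. By (7) and (8), the expected conditional relative entropy of this step is at most
$$
\frac2h\cdot\frac{Ch^2}{2\cdot h/(2m)}=2Cm .
$$
The chain rule gives $\mathrm{KL}(Q|P)\le Cm\log L$.

*The final cost.* By (7), (8) and Markov's inequality, the event
$$A=\Big\{\int_0^1|\hat\theta_t-\theta_t^*|\,dt\le C/L\Big\}$$
has $Q(A)\ge\frac12$ for a suitable $C$. The risk $\mathcal E$ is $C$-Lipschitz for the $L^1$ distance between controls. The definition of $\hat\theta_\ell$ also gives
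$$
R(\hat\theta_\ell)-R(\theta_t^*)\le H_\ell(\hat\theta_\ell)-H_\ell(\theta^*_t)\le C|\hat\theta_\ell-\theta_t^*| .
$$
Hence $J(\hat\theta)-J^*\le C/L$ on $A$, and Lemma 3 concludes the proof. ∎

### 5.3 The entropic problem

Fix any minimizer $\nu^*$ of (P$_\lambda$). We say that a network of depth $L$ is *$M$-accurate* if
$$
e_L^2+h\sum_{\ell<L}e_\ell^2\le \frac ML .
$$
In particular, its input-output map is within $\sqrt{M/L}$ of the optimal one in $L^2(\mu)$.

**Lemma 5.** *If a network is $M$-accurate, then $J_\lambda(\hat\nu)-J^*_\lambda\le C(M+1)/(\lambda^2L)$.*

*Proof.* Since $\nu_t^*=\gamma[H_t^*]$, we have
$$
J_\lambda(\hat\nu)-J_\lambda^*=\Big[\mathcal E(\hat\nu)-\mathcal E(\nu^*)+\int_0^1\!\!\int H_t^*\,d(\hat\nu_t-\nu_t^*)\,dt\Big]+\lambda\int_0^1\mathrm{KL}(\hat\nu_t|\nu_t^*)\,dt .
$$
By (1), the bracket is at most $C(\int_0^1\|\hat\nu_t-\nu^*_t\|_{TV}\,dt)^2$. Pinsker's inequality then bounds the whole right-hand side by $C\int_0^1\mathrm{KL}(\hat\nu_t|\nu_t^*)\,dt$. We conclude with (2) and (5). ∎

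**Theorem 6.** *Run the softmax rule from any initialization up to depth $L$.*

1. *The last network is $C$-accurate with probability at least $\frac14L^{-C/\lambda^2}$.*
2. *Under (A4), it is $M$-accurate with probability at least $cL^{-C/\lambda}$.*

*Here $C$ depends only on $K$, while $M$ and $c>0$ depend only on $K$, $K'$ and $\lambda$.*

*Proof.* We prove part 1. Part 2 refines the argument and is proved in Appendix B.

Let $P$ be the law of the run. Let $Q$ have the same initial network and independent later layers, with
$$\theta_j\sim\bar\nu_j=\frac1h\int_{t_j}^{t_{j+1}}\nu_t^*\,dt$$
at depth $1/h$. The mean of $D_\ell$ has norm at most $Ch$, because $\psi_t$ is Lipschitz in $t$. Its variance is at most $Ch$. By (6), we have $\mathbb E_Qe_\ell^2\le Ch$ at every level, including the initial one.

Let $j$ be one of the two layers that replace layer $\ell$. Its time interval is contained in $[t_\ell,t_{\ell+1}]$. The convexity of the relative entropy, Proposition 1, (2) and (5) give
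$$
\mathrm{KL}\big(\bar\nu_j\,|\,\gamma[H_\ell]\big)\le C\lambda^{-2}(e_\ell+h)^2 .
$$
There are $2/h$ new layers, so each step contributes at most $C/\lambda^2$ in expectation. Thus $\mathrm{KL}(Q|P)\le C\lambda^{-2}\log L$.

By Markov's inequality, the last network is $C$-accurate with $Q$-probability at least $\frac12$. Lemma 3 concludes the proof. ∎

**Corollary 7.** *In the setting of Theorem 4 or Theorem 6, let $\alpha$ be the exponent given there, and let $\varepsilon,\delta\in(0,\frac12)$. Restarts of R-MSA find a control within $\varepsilon$ of the global minimum, with probability at least $1-\delta$, in $O(\varepsilon^{-\alpha-1}\log\frac1\delta)$ layer operations.*

*Proof.* Take $L$ equal to a power of two of order $1/\varepsilon$, with a large enough constant. With probability at least $1-\delta$, one of $O(L^\alpha\log\frac1\delta)$ independent runs is $\varepsilon/2$-optimal.

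Select the output with the smallest cost, computed with $\mathcal E_L$ in place of $\mathcal E$. These two risks differ by at most $C/L$, by Lemma 2 with the output itself as reference control. ∎

## 6 Stochastic gradient descent and the population risk

We now show that the mechanism does not depend on Hamiltonian maximization. Take $\Theta=\mathbb R^m$ and $\gamma_0=\mathcal N(0,I_m)$. Since $\nabla_{\theta_\ell}\mathcal E_L=-h\nabla H_\ell(\theta_\ell)$, the update below is a gradient step with weight decay and noise.

**Algorithm 2.** Fix an integer $\tau\ge1$ and draw a one-layer network from $\gamma_0$. For $L=1,2,4,\dots$, do the following.

1. Put $\eta=1/(mL)$ and perform $\tau mL$ steps
$$
\theta_\ell\leftarrow(1-\eta)\theta_\ell+\frac\eta\lambda\nabla H_\ell(\theta_\ell)+\sqrt{2\eta}\,\xi_\ell,\qquad 0\le\ell<L,
$$
with independent standard Gaussian vectors $\xi_\ell$. At each step, compute the gradient either exactly or on a fresh batch of $L$ samples from $\mu$.
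2. Stop if the prescribed depth is reached. Otherwise replace every layer by two copies of itself.

**Theorem 8.** *Assume (A3). There are constants $\tau_0$ and $C$, depending only on $K$ and $\lambda$, with the following property. If $\tau\ge\tau_0$, the network of depth $L$ returned by Algorithm 2 is $C$-accurate with probability at least $\frac14L^{-C\tau}$.*

A run uses $O(\tau mL)$ steps and $O(\tau mL^2)$ samples. Accuracy refers to a global minimizer for $\mu$ itself, so the statement includes the sampling error.

*Proof.* In this proof, constants may depend on $\lambda$, but not on $\tau$ or $m$.

*Step 1: the reference process.* The layers of all levels form a binary tree, with $2^k$ layers at level $k$. We define a law $Q$ with the same initialization, batches and duplications as the algorithm. Under $Q$, layer $j$ evolves during its level, for $s\in[0,\tau]$, by
$$
d\theta_j=b_j(\theta_j)\,ds+\sqrt2\,dB_j,\qquad b_j(\vartheta)=\lambda^{-1}\nabla H^*_{t_j}(\vartheta)-\vartheta ,
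$$
where the Brownian motions are independent.

This diffusion is reversible for $\nu_{t_j}^*$. By (3), that measure is a bounded perturbation of the standard Gaussian. It therefore has a spectral gap at least $\omega=\omega(K,\lambda)>0$ [2, 17]. Its semigroup multiplies standard deviations under $\nu^*_{t_j}$ by at most $e^{-\omega s}$. Summing over an orthonormal basis extends this to Hilbert-valued functions.

Fix a layer $j$ of level $k$. For $0\le i\le k$, let $\nu^{(i)}$ be the invariant measure of its ancestor at level $i$, and put $\nu^{(-1)}=\gamma_0$. By (3),
$$
\big|\log(d\nu^{(i+1)}/d\nu^{(i)})\big|\le C2^{-i}. \tag{9}
$$
A Markov semigroup preserves upper bounds on densities with respect to its invariant measure, and $\sum_i2^{-i}$ converges. Thus, at all times, the law of the ancestor at level $i$ is at most $C\nu^{(i)}$. In particular, $\mathbb E_Q|\theta_j|^2\le Cm$.

*Step 2: the defect.* Fix $s\in[0,\tau]$ and put $h=2^{-k}$. For $0\le i<k$, let $\varphi_i$ be the conditional expectation of $\psi_{t_j}(\theta_j(s))$, as a function of the final value of the ancestor at level $i$. Define $\varphi_{-1}$ in the same way from the initial draw.

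Let $\sigma_i$ be the standard deviation of $\varphi_i$ under $\nu^{(i)}$. We have $\sigma_{k-1}\le C$, because $\psi$ is bounded. The spectral gap and (9) give $\sigma_{i-1}\le Ce^{-\omega\tau}\sigma_i$ for $0\le i<k$. Choose $\tau_0$ so that this factor is at most $\frac12$. Then
$$
\sigma_i\le C2^{i-k}. \tag{10}
$$

By invariance of the measures, the bias is a telescoping sum:
$$
\mathbb E_Q\,\psi_{t_j}(\theta_j(s))-\int\psi_{t_j}\,d\nu^*_{t_j}=\sum_{i=-1}^{k-1}\int\varphi_i\,d\big(\nu^{(i)}-\nu^{(i+1)}\big).
$$
By (9) and (10), each term has norm at most $C2^{-i}\sigma_i\le Ch$. The bias is thus at most $C(k+1)h\le C\sqrt h$.

Suppose that the last common ancestor of $j$ and $j'\ne j$ is at level $i$. The two layers are conditionally independent given the final value of that ancestor. By (10) and the density bound of Step 1, the centered variables $\psi_{t_j}(\theta_j(s))$ and $\psi_{t_{j'}}(\theta_{j'}(s))$ have an expected inner product at most $C4^{i-k}$ in absolute value. For each $i$, there are at most $2^{k-i}$ such layers $j'$. The sum over $j'$ is therefore bounded, and the variance of $D_\ell$ is at most $Ch$.

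Finally, $t\mapsto\int\psi_t\,d\nu_t^*$ is $C$-Lipschitz by (3). Hence $\mathbb E_Q\|D_\ell\|^2\le Ch$, and (6) gives
$$
\mathbb E_Q\,e_\ell^2\le Ch \tag{11}
$$
for every layer, level and time $s$.

*Step 3: relative entropy.* Interpolate each step of Algorithm 2 by a diffusion whose drift is frozen at the beginning of the step. Call the resulting law $P$ and the drift of layer $j$ $\tilde b_j(s)$. Given the batches, both drifts have linear growth, so Girsanov's theorem applies [18, Section 3.5]. Each level contributes
$$
\frac14\,\mathbb E_Q\int_0^\tau\sum_j\big|b_j(\theta_j(s))-\tilde b_j(s)\big|^2ds
$$
to $\mathrm{KL}(Q|P)$. The difference between the drifts has three sources.

- The layer moves during a step. Since $b_j$ is $C$-Lipschitz and $\mathbb E_Q|\theta_j|^2\le Cm$, this contributes at most $Cm\eta=Ch$ in mean square.
- The algorithm uses $\nabla H_j$ in place of $\nabla H_{t_j}^*$. By Lemma 2 and (11), this contributes at most $Ch$.
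- A batch gradient averages $1/h$ independent vectors of norm at most $C$. Under $Q$, the batches are independent of the parameters, so this contributes at most $Ch$.

There are $1/h$ layers, so each level contributes at most $C\tau$. For $L\ge2$, we obtain $\mathrm{KL}(Q|P)\le C\tau\log L$. We conclude with (11), Markov's inequality and Lemma 3. For $L=1$, every network is $C$-accurate. ∎

## 7 Lower bounds

### 7.1 Training at a fixed depth

A *layerwise method* at depth $L$ produces networks $\theta^0,\theta^1,\dots$ of the form
$$
\theta^k_\ell=\mathcal A_k\big(\zeta_\ell,H^0_\ell,\dots,H_\ell^{k-1}\big).
$$
Here $H^i_\ell$ is the Hamiltonian of layer $\ell$ in $\theta^i$, and the random seeds $\zeta_\ell$ are independent and identically distributed. The measurable maps $\mathcal A_k$ are arbitrary. They may depend on $L$, but not on $\ell$.

This class contains MSA, the fixed-depth versions of our three update rules, momentum methods and Adam. It allows any initialization law and any schedule of step sizes or temperatures.

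We use the following example, with $n=2$, $m=1$ and the single input $x=0$.

- Let $s$ be a smooth, odd, nondecreasing function with $|s|\le2$. It equals the identity on $[-1,1]$ and is constant near $\pm\infty$.
- Let $S$ be a smooth nonincreasing function, equal to $1$ on $(-\infty,\frac1{16}]$ and to $0$ on $[\frac18,\infty)$.

For $u=(v,w)$, put
$$
f(u,\vartheta)=\big(s(\vartheta),\,2s(v/2)\big),\qquad\Phi(u)=S(w-v/2),\qquad\Theta=[-1,1],\qquad R(\vartheta)=\vartheta^2 .
$$
Assumptions (A1)–(A4) and (H) hold. By Corollary 7, restarts of R-MSA solve this problem in time polynomial in $1/\varepsilon$.

**Theorem 9.** *Consider any layerwise method on this example.*

1. *If $L\ge32$, then $\mathcal E_L(\theta^i)=\mathcal E(\theta^i)=1$ for all $i\le k$, except with probability at most $(k+1)e^{-L/2048}$.*
2. *Let $\varepsilon\le10^{-5}$. Whatever the depth, the probability that one of $\theta^0,\dots,\theta^k$ is an $\varepsilon$-optimal control for (P) is at most $(k+1)\exp(-10^{-4}/\sqrt\varepsilon)$.*

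*Proof.* Along every trajectory we have $|v|\le2$, so $\dot w=v$. Thus $\mathcal E(\theta)=S(z(\theta))$, where
$$
z(\theta)=\int_0^1\big(\tfrac12-t\big)\,s(\theta_t)\,dt .
$$
For a network, a direct summation gives
$$w_L-v_L/2=z(\theta)-\frac{h^2}2\sum_\ell s(\theta_\ell)\le z(\theta)+h .$$

*Part 1.* Put $\tilde\theta^i_\ell=\mathcal A_i(\zeta_\ell,0,\dots,0)$. For each $i$, these variables are independent and identically distributed in $\ell$. Hence $z(\tilde\theta^i)$ has mean zero. It is a sum of $L$ independent terms, each ranging over an interval of length at most $2h$. Hoeffding's inequality gives
$$\mathbb P\big[z(\tilde\theta^i)>\tfrac1{32}\big]\le e^{-L/2048}.$$

Suppose that none of these events occurs for $i\le k$. Each network $\tilde\theta^i$ then has $w_L-v_L/2\le\frac1{16}$, so its co-states and Hamiltonians vanish. By induction, $\theta^i=\tilde\theta^i$ for all $i\le k$, and both risks equal $1$.

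*Part 2.* For a control with values in $\Theta$, the Cauchy–Schwarz inequality gives $\int\theta_t^2\,dt\ge12z^2$. Equality holds for $\theta_t=12z(\frac12-t)$, which is admissible when $0\le z\le\frac18$. The function $S(z)+12z^2$ attains its minimum in this interval. Therefore
$$
J^*=\min_z\big(S(z)+12z^2\big)\le\tfrac3{16}.
$$

The projection of $\frac12-t$ onto the piecewise constant functions has squared norm $(1-h^2)/12$. A network with values in $\Theta$ thus satisfies $J(\theta)\ge J^*+12z^2h^2$.

If the network is $\varepsilon$-optimal, then $S(z)<1$, so $z>\frac1{16}$. It follows that $L\ge\sqrt{3/(64\varepsilon)}>32$. Part 1 now gives the claim. ∎

The same example separates the two strategies for (P$_\lambda$), with $\Theta=\mathbb R$ and $\gamma_0=\mathcal N(0,1)$. The control equal to $\mathcal N(3,1)$ on $[0,\frac12]$ and to $\mathcal N(-3,1)$ afterwards has zero risk. Hence $\mathcal E(\nu^*)\le J^*_\lambda\le9\lambda/2$. Algorithm 2 reaches risk at most $9\lambda/2+O(L^{-1/2})$ with polynomial probability. The same updates applied directly at depth $L$ stay at risk $1$ for an exponentially long time.

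**Remark 10.** Refinement alone is not enough. Start the deterministic algorithm of [1] from $\theta=0$ in this example. The state and the co-state vanish and are integrated exactly on every grid. The augmented Hamiltonian of [1] is a negative multiple of $\vartheta^2$. All iterates therefore equal zero and have cost $1$, whereas $J^*\le\frac3{16}$.

### 7.2 Optimality of the exponent

Under (A4), Corollary 7 solves (P$_\lambda$) with $O(\varepsilon^{-C/\lambda})$ operations. The next result shows that this order of the exponent cannot be improved.

**Theorem 11.** *Let $\lambda=1/n$ with $n\in\mathbb N$, and let $0<\varepsilon\le\frac12$. There is a family of problems (P$_\lambda$) that differ only in $\Phi$, with $K$ an absolute constant and $K'=K'(\lambda)$, for which the following holds. Suppose that a randomized algorithm queries $\Phi$ and its derivatives at $q$ points, and returns an $\varepsilon$-optimal control with probability at least $\frac12$ on each problem. Then*
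$$
q+1\ge\tfrac12\,9^{-1/\lambda}\,(2\varepsilon)^{-1/(4\lambda)} .
$$

*Proof.* Take $\Theta=\{-1,1\}^n$, the uniform measure $\gamma_0$, the dynamics $f(u,\vartheta)=\vartheta/\sqrt n$ and the input $x=0$. Put
$$I(a)=\tfrac{1+a}2\log(1+a)+\tfrac{1-a}2\log(1-a).$$
By convexity and superadditivity of the relative entropy, a control with final state $u$ has entropy at least $\sum_iI(\sqrt n\,u_i)$. Equality holds for a constant product control.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-\frac34,\frac34]$. Define $I_0$ by $I_0''=\chi I''$ and $I_0(0)=I_0'(0)=0$. Then $I_0\le I$ on $[-1,1]$, with equality on $[-\frac12,\frac12]$.

Put $r=(2\varepsilon)^{1/4}$. For $c$ in the cube $[-\frac1{2\sqrt n},\frac1{2\sqrt n}]^n$, define
$$
\Phi_c(u)=-\frac1n\sum_iI_0(\sqrt n\,u_i)-r^4\chi\big(|u-c|^2/r^2\big).
$$
The first two derivatives of $\Phi_c$ are bounded by an absolute constant, and the next two by a function of $n$. For this loss, $J_\lambda^*=-r^4=-2\varepsilon$. Moreover, $J_\lambda(\nu)\ge0$ unless the final state lies in the open ball $B(c,r)$. An $\varepsilon$-optimal control must therefore end in that ball.

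The cube has volume $n^{-n/2}$, and the unit ball has volume at most $(2\pi e/n)^{n/2}$. A maximal $2r$-separated subset of the cube thus has at least $(9r)^{-n}$ points. Choose $c$ uniformly in such a subset. The balls $B(c,r)$ are disjoint, and the answer to a query outside $B(c,r)$ does not depend on $c$.

Fix the randomness of the algorithm, and consider its run on the loss without the second term. Its $q$ queries and its output meet at most $q+1$ balls. For every other center, the run on $\Phi_c$ is the same and fails. The probability of success is therefore at most $(q+1)(9r)^n$. ∎

## 8 Conclusion

With noisy updates, progressive refinement reaches the global optimum of the continuous-depth problem with a probability that decays only polynomially in the depth. At a fixed depth, the corresponding probability can be exponentially small. This identifies a benefit of shallow-to-deep training beyond the savings in the early iterations. It remains open whether gradient descent also attains the exponent $O(1/\lambda)$, and how far (H) can be weakened.

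## Appendix A. Proof of Lemma 2

Put $\delta u_\ell=u_\ell-u^*(t_\ell)$ and $\delta p_\ell=p_\ell-p^*(t_\ell)$. Write $D_\ell=(D'_\ell,D''_\ell)$, and let
$$d=h+\|D_L\|+h\sum_j\|D_j\| .$$

Subtracting the forward equations gives
$$
\delta u_\ell=D'_\ell+h\sum_{j<\ell}\big[f(u_j,\rho_j)-f(u^*(t_j),\rho_j)\big].
$$
The bracket has norm at most $K\|\delta u_j\|$. The discrete Grönwall inequality yields $\|\delta u_\ell\|\le\|D_\ell\|+Cd$. In particular,
$$\|\delta p_L\|+h\sum_j\|\delta u_j\|\le Cd .$$

Subtracting the backward equations gives
$$
\delta p_\ell=\delta p_L+D''_L-D''_\ell+h\sum_{j=\ell}^{L-1}\big[\nabla_uf(u_j,\rho_j)^\top p_{j+1}-\nabla_uf(u^*(t_j),\rho_j)^\top p^*(t_j)\big].
$$
We have $|p^*|+|\dot p^*|\le C$ for every sample. The bracket thus has norm at most $K\|\delta p_{j+1}\|+C(h+\|\delta u_j\|)$. It follows that
$$
\|\delta p_\ell\|\le\|D_\ell\|+Cd+Kh\sum_{j>\ell}\|\delta p_j\| .
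$$
A second application of Grönwall's inequality proves (4).

For $t\in[t_\ell,t_{\ell+1}]$, we have $\|u_\ell-u^*(t)\|+\|p_{\ell+1}-p^*(t)\|\le e_\ell+Ch$. On the set $|p|\le C$, the function $(u,p)\mapsto p\cdot f(u,\vartheta)$ is $C$-Lipschitz, uniformly in $\vartheta$. Under (A3), so is its gradient in $\vartheta$. This proves the remaining claims. ∎

## Appendix B. Proof of Theorem 6, part 2

We use the classical weak-type inequality for triangular truncation, due to Matsaev [13].

> Let $\mathsf S$ be a trace-class operator on a finite orthogonal sum of Hilbert spaces, and let $\mathsf T$ be its strictly lower block-triangular part. The singular values of $\mathsf T$ satisfy $s_i(\mathsf T)\le c_0\|\mathsf S\|_{\rm tr}/i$, where $c_0$ is an absolute constant.

Below, $C$, $C_1$ and $C_2$ depend only on $K$. The constants $C'$, $M$ and $L_0$ may also depend on $K'$ and $\lambda$. We assume that $L\ge L_0$, where $L_0$ is a large enough power of two. For smaller depths, every network is $C'$-accurate.

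Put $\nu_j=\nu^*_{t_j}$ and $Q_L=\bigotimes_{j<L}\nu_j$. Let $\bar H_\ell$ be the Hamiltonians of the relaxed network $\bar\rho=(\nu_j)$. By (3), the defects of $\bar\rho$ are at most $C'h$. Lemma 2 gives
$$
\|\bar H_\ell-H_t^*\|_\infty\le C'h,\qquad t\in[t_\ell,t_{\ell+1}]. \tag{12}
$$
For a network $\theta$, define
$$
V(\theta)=\sum_{\ell<L}\operatorname{Var}_{\nu_\ell}\big(H_\ell-\bar H_\ell\big).
$$
The price of the next refinement is of order $V/\lambda^2$. We will show that $V\le C_1\lambda$ with probability at least $e^{-C/\lambda}$.

**Step 1: linearization.** Let $\partial_j^\vartheta$ denote differentiation with respect to $\rho_j$ in the direction $\delta_\vartheta-\nu_j$. The measure $\rho_j$ enters its layer with a factor $h$. By (A4), compositions of consecutive layers have uniformly bounded derivatives of orders one to four. Hence every derivative of $\mathcal E_L$ of order $q\le4$ in such directions is bounded by $C'h^q$. Moreover,
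$$
g_{\ell,\vartheta}:=H_\ell(\vartheta)-\int H_\ell\,d\nu_\ell=-h^{-1}\partial_\ell^\vartheta\mathcal E_L .
$$

Let $\theta\sim Q_L$, and put $\rho^j=(\delta_{\theta_0},\dots,\delta_{\theta_{j-1}},\nu_j,\dots,\nu_{L-1})$. Suppose that a function $g$ has first derivatives bounded by $Bh$ and second derivatives bounded by $Bh^2$. Taylor's formula, applied one layer at a time, gives
$$
g(\rho^i)-g(\bar\rho)=\sum_{j<i}\partial_j^{\theta_j}g(\rho^j)+O(Bh). \tag{13}
$$
The sum is a martingale, so $\mathbb E|g(\rho^i)-g(\bar\rho)|^2\le CB^2h$.

We apply (13) to $g_{\ell,\vartheta}$, with $B=C'$. We apply the mean square bound to its first derivatives, with $B=C'h$. Since $\theta_j$ is independent of $\rho^j$, replacing $\rho^j$ by $\bar\rho$ in the sum changes it by a martingale of variance at most $L\cdot C'h^3$. The term $j=\ell$ is at most $C'h$. Therefore
$$
g_{\ell,\vartheta}(\theta)-g_{\ell,\vartheta}(\bar\rho)=\sum_{j\ne\ell}w_{\ell j}(\vartheta,\theta_j)+r_\ell(\vartheta),\qquad\mathbb E\,r_\ell(\vartheta)^2\le C'h^2,
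$$
where
$$w_{\ell j}(\vartheta,\vartheta')=-h^{-1}\partial_\ell^\vartheta\partial_j^{\vartheta'}\mathcal E_L(\bar\rho).$$

Set $w_{\ell\ell}=0$. In the Hilbert space $\mathcal G=\bigoplus_\ell L^2(\nu_\ell)$, put $X_j=(w_{\ell j}(\cdot,\theta_j))_\ell$ and $X=\sum_jX_j$. The $X_j$ are independent and centered, with $\|X_j\|_{\mathcal G}^2\le C'h$. We have shown that
$$
V=\|X+r\|_{\mathcal G}^2,\qquad\mathbb E\|r\|_{\mathcal G}^2\le C'h. \tag{14}
$$

**Step 2: singular values.** The kernel $w$ is symmetric. It defines a self-adjoint operator $\mathsf W$ on $\mathcal G$, and $X$ has covariance $\mathsf W^2$.

Let $G_j$ be the Jacobian of $x\mapsto u_j$ in the network $\bar\rho$. For small $h$, both $G_j$ and $G_j^{-1}$ are bounded by $C$. If $j<\ell$, then $\rho_j$ affects $g_{\ell,\vartheta}$ only through $u_\ell$. The chain rule gives
$$
w_{\ell j}(\vartheta,\vartheta')=h\,\langle \beta_\ell(\vartheta),a_j(\vartheta')\rangle_{L^2(\mu)},
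$$
where
$$
a_j(\vartheta')=G_{j+1}^{-1}f(u_j,\delta_{\vartheta'}-\nu_j),\qquad \beta_\ell(\vartheta)=\nabla_x\big[p_{\ell+1}\cdot f(u_\ell,\delta_\vartheta-\nu_\ell)\big].
$$
These vectors involve derivatives of $f$ and $\Phi$ of order at most two, so they are bounded by $C$.

Define $\mathsf A\phi=\sqrt h\sum_j\int a_j\phi_j\,d\nu_j$ for $\phi\in\mathcal G$, and define $\mathsf B$ in the same way from the $\beta_\ell$. Both operators have Hilbert–Schmidt norm at most $C$, so $\|\mathsf B^*\mathsf A\|_{\rm tr}\le C$. We have $\mathsf W=\mathsf T+\mathsf T^*$, where $\mathsf T$ is the strictly lower block-triangular part of $\mathsf B^*\mathsf A$. Hence
$$s_i(\mathsf W)\le C/i .$$

**Step 3: a small-ball estimate.** The function $F(\phi)=\exp(-\|\phi\|_{\mathcal G}^2/\lambda^2)$ has its first three derivatives bounded by $C'$. Following Lindeberg's method, replace the $X_j$ one at a time by independent centered Gaussian vectors with the same covariances. By Taylor's formula, each replacement changes the expectation of $F$ by at most $C'h^{3/2}$. Together with (14), this gives
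$$
\mathbb E\,e^{-V/\lambda^2}\ge\prod_i\Big(1+\frac{2s_i(\mathsf W)^2}{\lambda^2}\Big)^{-1/2}-C'\sqrt h .
$$
Since $\sum_i\log(1+a^2/i^2)\le\pi a$ for $a>0$, the product is at least $e^{-C_2/\lambda}$. Take $C_1=C_2+2$. For $L\ge L_0$, we obtain
$$
Q_L[V\le C_1\lambda]\ge\tfrac34e^{-C_2/\lambda}-e^{-C_1/\lambda}\ge\tfrac12e^{-C_2/\lambda}.
$$

Under $Q_L$, the defect $D_\ell$ differs from a martingale by at most $C'h$. Doob's inequality and (4) give $\mathbb E\max_\ell e_\ell^2\le C'h$. For $M$ large enough, the set
$$
A_L=\big\{V\le C_1\lambda,\ \ \max_\ell e_\ell^2\le Mh/2\big\}
$$
therefore satisfies $Q_L(A_L)\ge\frac14e^{-C_2/\lambda}$. Every network in $A_L$ is $M$-accurate.

**Step 4: from one level to the next.** Fix $\theta\in A_L$, and let $P_\theta$ be the law of the next network. A layer replacing layer $\ell$ has law $\gamma[H_\ell]$ under $P_\theta$. Under $Q_{2L}$, it has law $\nu_t^*$ for some $t\in[t_\ell,t_{\ell+1}]$.

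Put $g=(H_\ell-H^*_t)/\lambda$. For $L\ge L_0$, (5) gives $|g|\le\frac12$, and (3) gives $\nu^*_t\le2\nu_\ell$. Using (12) and the bound $e^a\le1+a+a^2$ for $|a|\le1$, we find
$$
\begin{aligned}
\int\frac{d\nu^*_t}{d\gamma[H_\ell]}\,d\nu_t^*&=\int e^g\,d\nu_t^*\int e^{-g}\,d\nu_t^*\le\exp\big(2\operatorname{Var}_{\nu_t^*}g\big)\\
&\le\exp\Big(\frac8{\lambda^2}\operatorname{Var}_{\nu_\ell}(H_\ell-\bar H_\ell)+C'h^2\Big).
\end{aligned}
$$
Multiplying over the $2L$ new layers gives
$$\int\frac{dQ_{2L}}{dP_\theta}\,dQ_{2L}\le e^{16C_1/\lambda+1}.$$
By the Cauchy–Schwarz inequality,
$$
P_\theta(A_{2L})\ge Q_{2L}(A_{2L})^2\,e^{-16C_1/\lambda-1}\ge e^{-C/\lambda}.
$$

Finally, all Hamiltonians are bounded. Whatever the earlier levels, the network of depth $L_0$ has density at least $e^{-CL_0/\lambda}$ with respect to $Q_{L_0}$. It thus belongs to $A_{L_0}$ with probability at least some $c=c(K,K',\lambda)>0$. At most $\log_2L$ doublings follow, so the last network belongs to $A_L$ with probability at least $cL^{-C/\lambda}$. ∎
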